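# A supervisory observer that runs DIRECT without waiting for transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a supervisory observer, state observers tuned to different parameter values compete on the basis of their output errors. When these values are resampled online, for instance by the DIRECT algorithm, existing guarantees require a long pause between updates. Its length depends on unknown constants and on the target accuracy. We show that the pause is unnecessary if each new observer inherits the state and the monitoring signal of its parent. We assume bounded solutions, persistent excitation, and observers that converge exponentially for a known parameter and stay bounded under parameter changes of bounded variation. For a constant parameter and no disturbances, the errors then tend to zero for every update interval. If the excitation level is quadratic in the parameter error, convergence is exponential, and sufficiently *frequent* updates, with a suitable forgetting rate, recover any rate below that of the observer that knows the parameter. In this case the errors also have a linear gain with respect to disturbances, noise and parameter drift, and a pruned bank of $O(\log(1/\ell^\star))$ observers suffices for all time at resolution $\ell^\star$. An example shows that, with the usual resets, no update interval works for all persistently exciting inputs.

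## I. Introduction

A bank of state observers can be turned into a joint parameter and state estimator. Each observer is tuned to one parameter sample and is scored by a filtered output error, called its monitoring signal. The best-scoring observer supplies the estimates. Chong, Nešić, Postoyan and Kuhlmann [1] analysed this *supervisory observer* for nonlinear systems. Chong, Postoyan, Khong and Nešić [2] then generated the samples with the global optimisation algorithm DIRECT [3], so that their number need not be chosen in advance.

One hard choice remains in [2]: the interval $T_d$ between updates. The monitoring signals restart from zero at each update, so $T_d$ must cover an excitation window and allow the transients to decay. The required length is not known to the user and grows with the desired accuracy. Moreover, the guarantee for a resolution $\ell^\star$ applies only after a number of updates of order $(\ell^\star)^{-n}$, where $n$ is the number of parameters. The zoom-in policy of [1] and its extension to noisy discrete-time systems [4] also require long pauses, and [4] reports spikes in the parameter estimate caused by the resets. A similar waiting time appears in extremum seeking with DIRECT [5].

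In this paper, we ask whether DIRECT has to wait at all. We show that it does not if, whenever a hyperrectangle is divided, the new observers take over the state *and the monitoring signal* of the observer at its centre. We use counterparts of the three assumptions of [2] and one additional boundedness condition on the observers. For a constant parameter and no disturbances, these give exact convergence for every $T_d>0$. When the excitation level is also quadratic in the parameter error, we obtain three further guarantees.

First, the errors decay at the rate $\min\{\gamma_0,1/(mT_d)\}$. Here $m$ does not depend on $T_d$, and $\gamma_0$ can be any rate below that of the known-parameter observer, provided the monitoring signals forget fast enough. Updating more often therefore improves the guarantee. The order $1/T_d$ cannot be improved for this sampling policy.

Second, the errors satisfy a linear, fading-memory bound in terms of disturbances, noise and parameter variations. The bound holds at all times, including the update times, and the algorithm uses no information on the size of these perturbations. Robustness was left open in [2]. The zoom rule of [4] uses the noise levels, and [6] obtains ultimate bounds for slowly varying parameters.

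Third, for a fixed $T_d$ and no perturbations, an accuracy $\eta$ is reached after $O(\log(1/\eta))$ updates with $O(\log^2(1/\eta))$ observers. Pruning with a sufficiently large budget, independent of the accuracy, reduces this to $O(\log(1/\eta))$ observers and preserves the other two guarantees.

The difficulty is that an inherited score describes a whole line of ancestors, which may pass through arbitrarily many generations within one excitation window. The score of a sample is reliable only if the partition was already fine near the true parameter. In turn, DIRECT refines the right region only if the scores are reliable. We prove both properties in a single induction, with constants independent of $T_d$.

Passing scores to offspring and pruning the resulting tree is an old idea in multiple-hypothesis filtering [7]. The closest deterministic mechanism we know is that of Petri et al. [8], where a fixed bank of observers for a known model may be reset to the state and monitoring variable of the selected one. Dividing one hyperrectangle per size follows [9], and counting near-optimal cells follows the analysis of optimistic optimisation for a fixed objective [10]. Outside the supervisory framework, [11] treats a structured class of nonlinearly parameterised systems. Moving horizon estimation gives robust exponential convergence under uniform excitation [12], but solves a generally nonconvex program at each step. Our scheme only runs copies of a given state observer, and it retains any rate below that observer's own.

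Sections II and III give the notation and the problem. Section IV describes the scheme, and Section V states and proves its guarantees. Section VI shows how resets can fail, and Section VII concludes.

## II. Preliminaries

We write $|\cdot|$ for the $\infty$-norm. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero.

A *cell* is a hyperrectangle obtained from $\Theta:=[0,1]^n$ by repeated divisions, defined below. For a cell $Q$, let $p_Q$ be its centre and $\ell_Q$ the length of its longest edge. Its *size* $d_Q$ is the Euclidean distance from $p_Q$ to a vertex.

Let $I$ be the set of coordinates in which the edge of $Q$ has length $\ell_Q$. To *divide* $Q$, trisect it along one coordinate in $I$, trisect the middle third along another, and so on through $I$, in any order. This produces $2|I|$ outer children and one middle child, which has centre $p_Q$.

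By induction, $\ell_Q$ is a power of $1/3$ and every edge has length $\ell_Q$ or $\ell_Q/3$. If $i\in\{0,\dots,n-1\}$ edges are short, then $d_Q^2=\ell_Q^2(n-8i/9)/4$. We use the following consequences.

- We have $\ell_Q/2\le d_Q\le\sqrt n\,\ell_Q/2$, and the volume of $Q$ is at least $(\ell_Q/3)^n$.
- Each value of $\ell_Q$ corresponds to $n$ sizes, and $d_R\ge d_Q$ implies $\ell_R\ge\ell_Q$.
- If $d_R<d_Q$, then $d_R\le\rho\, d_Q$, where $\rho:=\sqrt{1-8/(9n)}<1$.
- Children are strictly smaller than their parent. Hence, in a tree of divisions, cells of equal size have disjoint interiors.

## III. Problem formulation

Consider the plant
$$\dot x=f(x,p^\star(t),u)+v,\qquad y=h(x,p^\star(t))+w. \tag{1}$$
The input $u$ and the output $y$ are measured. The state $x\in\mathbb R^{n_x}$, the parameter $p^\star(t)\in\Theta$, the disturbance $v$ and the noise $w$ are unknown. The functions $f$ and $h$ are locally Lipschitz, and $u,p^\star,v,w$ are piecewise continuous. A bounded input $u$ is fixed throughout. The setting of [2] corresponds to a constant $p^\star$ and $v=w=0$.

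**Assumption 1.** For each $\Delta>0$ there is $\Delta'>0$ such that, for all $s\ge0$ and $q\in\Theta$, every solution of $\dot{\bar x}=f(\bar x,q,u)$ with $|\bar x(s)|\le\Delta$ satisfies $|\bar x(t)|\le\Delta'$ for all $t\ge s$. □

A *$\Delta$-trajectory* is a solution of (1) with $|x(t)|,|v(t)|,|w(t)|\le\Delta$ for all $t\ge0$, together with an initial state estimate $z_0$ with $|z_0|\le\Delta$. Our objective is to estimate $p^\star(t)$ and $x(t)$ along such trajectories, without knowing $\Delta$ and with an arbitrary update interval.

## IV. Supervisory observer with inheritance

### A. Architecture

Updates take place at $t_k:=kT_d$, $k\ge1$, and $t_0:=0$. The supervisor maintains a tree of cells with root $\Theta$. Its internal nodes are called *divided cells*. During $[t_k,t_{k+1})$, its leaves form a partition $\mathcal P_k$ of $\Theta$, of cardinality $N_k$. Each $Q\in\mathcal P_k$ carries an observer and a monitoring signal, or *score*,
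$$\dot z_Q=\hat f(z_Q,p_Q,u,y),\qquad \dot\mu_Q=-\lambda\mu_Q+|h(z_Q,p_Q)-y|^2, \tag{2}$$
where $\hat f$ is locally Lipschitz and $\lambda>0$. Initially $\mathcal P_0=\{\Theta\}$, $z_\Theta(0)=z_0$ and $\mu_\Theta(0)=0$. For $t\in[t_k,t_{k+1})$, the estimates are
$$\hat p(t):=p_{\sigma(t)},\qquad \hat x(t):=z_{\sigma(t)}(t),\qquad \sigma(t)\in\arg\min_{Q\in\mathcal P_k}\mu_Q(t). \tag{3}$$

The next two assumptions concern only constant parameters and unperturbed systems. For $p,q\in\Theta$ and $s\ge0$, a *nominal pair* is a solution on $[s,\infty)$ of
$$\dot{\bar x}=f(\bar x,q,u),\qquad \bar y=h(\bar x,q),\qquad \dot{\bar z}=\hat f(\bar z,p,u,\bar y). \tag{4}$$

**Assumption 2.** There are $\bar k\ge1$ and $\bar\lambda>0$ such that every nominal pair with $p=q$ satisfies
$$|\bar z(t)-\bar x(t)|\le\bar k e^{-\bar\lambda(t-s)}|\bar z(s)-\bar x(s)|,\qquad t\ge s.\quad\Box$$

**Assumption 3.** For each $\Delta>0$ there are $T_f>0$ and $\alpha\in\mathcal K_\infty$ such that every nominal pair with $|\bar x(s)|,|\bar z(s)|\le\Delta$ satisfies
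$$\int_s^{s+T_f}|h(\bar z(\tau),p)-\bar y(\tau)|^2\,d\tau\ge\alpha(|p-q|).$$
The excitation is called *quadratic* if, for each $\Delta$, one can take $\alpha(r)=ar^2$ with $a>0$. □

Assumption 2 follows from the Lyapunov condition in [2, Assumption 2] at zero parameter mismatch. Assumption 3 is the excitation inequality of [2], required for the applied input from every starting time. Since a state is now handed from one parameter value to another, we add the following condition.

**Assumption 4.** For each $\Delta>0$ there is $\Delta'>0$ with the following property. Let $s\ge0$, let $y$ be piecewise continuous and bounded by $\Delta$, and let $\pi$ be a piecewise constant $\Theta$-valued signal of total variation at most $n/2$. Then every solution of $\dot z=\hat f(z,\pi(t),u,y)$ with $|z(s)|\le\Delta$ satisfies $|z(t)|\le\Delta'$ for all $t\ge s$. □

**Remark 1.** Assumption 4 holds if $\hat f=F(p)z+g(z,p,u,y)$, where $F$ is Lipschitz and Hurwitz on $\Theta$ and $g$ is bounded whenever $u$ and $y$ are. Indeed, the solution $X(p)$ of $F^TX+XF=-I$ is Lipschitz and uniformly positive definite. Between jumps of $\pi$, the function $W=z^TX(\pi)z$ decreases whenever it exceeds some level $W_0$. A jump of length $b$ multiplies it by at most $e^{cb}$, for a constant $c$. Hence $W\le e^{cn/2}\max\{W(s),W_0\}$. This covers the Luenberger observers of [1] and the observer for the neural mass model of [1], [2], when the system matrices and gains are Lipschitz in $p$. □

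### B. The DIRECT sampling policy

The policy has a search parameter $\epsilon\in[0,1]$, a resolution $\ell^\star\in[0,1)$ and a budget $B\in\{1,2,\dots,\infty\}$. The last two only serve to limit the number of observers, and are switched off by taking $\ell^\star=0$ and $B=\infty$. Update $k$ uses the scores at time $t_k$, and all ties are broken arbitrarily.

i. *Identify.* A leaf $Q\in\mathcal P_{k-1}$ is *potentially optimal* if there is $L>0$ such that
$$\mu_Q-Ld_Q\le\mu_S-Ld_S\quad\forall S\in\mathcal P_{k-1},\qquad \mu_Q-Ld_Q\le(1-\epsilon)\min_{S\in\mathcal P_{k-1}}\mu_S. \tag{5}$$

ii. *Divide.* Among the potentially optimal leaves with $\ell_Q>\ell^\star$, divide one of each size that occurs.

iii. *Inherit.* When $Q$ is divided, its observer continues in the middle child. In each outer child a new observer is *born*, with state $z_Q(t_k)$ and score $\mu_Q(t_k)$. The observer of $Q$ is its *parent*.

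iv. *Prune.* The score of a divided cell is that of the observer still running at its centre. While the tree contains more than $B$ divided cells of some size, *merge* the one among them with the largest score. That is, delete its descendants and the observers born in them, so that it becomes a leaf again.

Condition (5) is the DIRECT rule of [3]. The essential change from [2] is Step iii. In [2], new observers copy the state of the selected observer, and all scores return to zero.

### C. Properties of the sampling policy

The first lemma holds for arbitrary nonnegative scores. It therefore applies however much the scores change between updates.

**Lemma 1.** For every $Q\in\mathcal P_{k-1}$ with $\ell_Q>\ell^\star$, update $k$ divides a leaf $R$ such that
$$d_R\ge d_Q,\qquad \mu_R(t_k)\le\frac{\sqrt n}{1-\rho}\,\frac{\ell_R}{\ell_Q}\,\mu_Q(t_k).$$

*Proof.* Potentially optimal leaves of equal size have equal scores. It thus suffices to find a potentially optimal $R$ with these properties.

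Suppose first that some leaf of size at least $d_Q$ has score zero. Let $R$ be a largest such leaf. All larger leaves have positive scores, so $R$ satisfies (5) for small $L>0$.

Otherwise, put $b:=\rho d_Q$. Let $R$ minimise $\mu_S/(d_S-b)$ over the leaves with $d_S\ge d_Q$, and let $L>0$ be the minimum. Every leaf $S$ satisfies
$$\mu_S-Ld_S\ge-Lb=\mu_R-Ld_R.$$
This follows from the choice of $L$ when $d_S\ge d_Q$, and from $d_S\le b$ otherwise. As $-Lb<0$, both parts of (5) hold for $R$. Finally,
$$\mu_R\le Ld_R\le\frac{\mu_Q\,d_R}{(1-\rho)d_Q},\qquad \frac{d_R}{d_Q}\le\sqrt n\,\frac{\ell_R}{\ell_Q}.\quad\blacksquare$$

**Lemma 2.** With $\lceil\log_3(1/0)\rceil:=\infty$, the number of observers satisfies
$$N_k\le1+2n^2\min\{k,B\}\,\min\{k,\lceil\log_3(1/\ell^\star)\rceil\}.$$

*Proof.* After update $k$, there are at most $\min\{k,B\}$ divided cells of each size. Their longest edges belong to $\{1,1/3,\dots,3^{-(k-1)}\}$ and exceed $\ell^\star$. Each such length corresponds to $n$ sizes, and each divided cell adds at most $2n$ leaves. ∎

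Consider an observer with parameter $p$ that is running at time $t$. Follow it back to its birth, then follow its parent, and so on. This defines its *history*: a right-continuous, piecewise constant parameter $\pi$ and a continuous state $z$ on $[0,t]$, with $\pi(t)=p$ and $z(0)=z_0$. By Step iii,
$$\dot z=\hat f(z,\pi,u,y),\qquad \mu(t)=\int_0^te^{-\lambda(t-s)}|h(z(s),\pi(s))-y(s)|^2\,ds. \tag{6}$$

**Lemma 3.** The total variation of $\pi$ is at most $n/2$. If $\pi$ jumps at $t_j\le t$, then $\pi(t_j^-)$ is the centre of a leaf $A\in\mathcal P_{j-1}$ that contains $p$.

*Proof.* The leaf of an observer always lies in the cell where it was born, because merging a strict ancestor of that cell deletes the observer. Hence the birth cells along a history are nested. At a jump, the history passes from the centre of a leaf $A$ to an observer born in a child of $A$. All later parameters lie in that child, which proves the second claim.

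Such a jump changes a single coordinate by $\ell_A/3$, which is the edge length of the child in that coordinate. By nesting, the jumps in any one coordinate have distinct lengths in $\{1/3,1/9,\dots\}$. Their sum is at most $1/2$. ∎

## V. Convergence guarantees

### A. Main results

Let $\mathcal E(t):=|\hat p(t)-p^\star(t)|+|\hat x(t)-x(t)|$. For $\gamma>0$, we measure the perturbations by
$$\omega_\gamma(t):=\sup_{0\le s\le s'\le t}e^{-\gamma(t-s)}\max\{|v(s)|,\ |w(s)|,\ |p^\star(s')-p^\star(s)|\}.$$

**Theorem 1.** Consider (1)–(3) with the policy of Section IV-B, under Assumptions 1–4 with quadratic excitation. Let $\Delta,\lambda>0$ and $0<\gamma_0<\min\{\bar\lambda,\lambda/2\}$. There exist $C>0$ and positive integers $m$ and $B^\star$ such that the following holds. For every $T_d>0$, $\epsilon\in[0,1]$, $\ell^\star\in[0,1)$ and $B^\star\le B\le\infty$, every $\Delta$-trajectory satisfies
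$$\mathcal E(t)\le C\big(e^{-\gamma t}+\ell^\star+\omega_\gamma(t)\big)\quad\forall t\ge0,\qquad \gamma:=\min\Big\{\gamma_0,\frac1{mT_d}\Big\}. \tag{7}$$

With $B=\infty$ and $\ell^\star=0$, no design parameter has to be "sufficiently large". If $\lambda\ge2\bar\lambda$, then any rate $\gamma_0<\bar\lambda$ is attained for all $T_d\le1/(m\gamma_0)$, and $C$ does not deteriorate as $T_d\to0$. A parameter drifting at speed at most $V$ contributes at most $V/(e\gamma)$ to $\omega_\gamma$, and the effect of a parameter jump decays at rate $\gamma$.

The observer counts in Section I follow from (7) and Lemma 2. In particular, for a finite $B\ge B^\star$ and $\ell^\star>0$, the bound (7) holds with at most $1+2n^2B\lceil\log_3(1/\ell^\star)\rceil$ observers running at any time.

Without quadratic excitation, an asymptotic guarantee still holds for every $T_d$.

**Theorem 2.** Suppose Assumptions 1–4 hold, $B=\infty$ and $\ell^\star=0$. Let $\Delta,\lambda,\gamma_0$ be as in Theorem 1. There is $\kappa\in\mathcal K_\infty$ such that, for every $T_d>0$ and $\epsilon\in[0,1]$, every $\Delta$-trajectory satisfies
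$$\limsup_{t\to\infty}\mathcal E(t)\le\kappa\Big(\limsup_{t\to\infty}\omega_{\gamma_0}(t)\Big).$$
In particular, $\mathcal E(t)\to0$ if $p^\star$ is constant and $v=w=0$.

The last theorem shows that, for this policy, the order $1/T_d$ in (7) and the order $k^2$ in Lemma 2 are exact.

**Theorem 3.** Let $p^\star$ be constant.

(a) For every $p^\star$ outside a countable set, $|\hat p(t_k)-p^\star|\ge3^{-k}/6$ for infinitely many $k$. Thus the exponential rate cannot exceed $(\ln3)/T_d$.

(b) In the setting of Theorem 1, let $v=w=0$, $B=\infty$ and $\ell^\star=0$. For each $T_d>0$ there is $c>0$ such that $N_k\ge ck^2$ for all large $k$.

### B. Proof of Theorem 1

We call $n,f,h,\hat f,u,\Delta,\lambda,\gamma_0$ the *data*. We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends only on the data. In particular, $c$ never depends on $T_d$, $\epsilon$, $\ell^\star$, $B$, or on the integer $m$ chosen below.

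We first compare the score of a history with the error of its final parameter. For an observer with parameter $p$ and history $(\pi,z)$ at time $t$, put $r:=|p-p^\star(t)|$ and
$$\delta:=e^{-\gamma_0t}+\sup_{0\le s\le t}e^{-\gamma_0(t-s)}\max\{|\pi(s)-p|,\ |p^\star(s)-p^\star(t)|,\ |v(s)|,\ |w(s)|\}.$$

**Lemma 4.** Under Assumptions 1–4, there is $C_1>0$, depending only on the data, such that
$$|z(t)-x(t)|+\sqrt{\mu(t)}\le C_1(r+\delta),\qquad \sqrt{\alpha(r)}\le C_1\big(\sqrt{\mu(t)}+\delta\big). \tag{8}$$
Here $\alpha$ is given by Assumption 3 for a bound that depends only on the data.

*Proof.* The output $y$ is bounded. By Lemma 3 and Assumption 4, all histories $z$ have a common bound that depends only on the data. Take $T_f$ and $\alpha$ from Assumption 3 for a bound on both $x$ and $z$. Choose $T>0$ with $\bar ke^{-(\bar\lambda-\gamma_0)T}\le1/2$.

Let $[s,s+\tau]\subset[0,t]$ with $\tau\le\max\{T,T_f\}$. Consider the nominal pair that starts from $(x(s),z(s))$, with plant parameter $q:=p^\star(t)$ and observer parameter $p'\in\{p,q\}$. It is uniformly bounded by Assumptions 1 and 4. Gronwall's inequality, applied first to $x-\bar x$ and then to $z-\bar z$, gives
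$$|x-\bar x|+|y-\bar y|+|z-\bar z|\lesssim(\delta+|p'-p|)\,e^{\gamma_0(t-s)}\quad\text{on }[s,s+\tau]. \tag{9}$$

Take $p'=q$ and put $E(s):=e^{-\gamma_0(t-s)}|z(s)-x(s)|$. By Assumption 2 and (9), there is a constant $c$, depending only on the data, such that
$$E(s+\tau)\le\bar ke^{-(\bar\lambda-\gamma_0)\tau}E(s)+c(r+\delta),\qquad 0\le\tau\le T.$$
Since $E(0)\le2\Delta\delta$, iterating over steps of length $T$ gives $E(s)\lesssim r+\delta$ on $[0,t]$. The Lipschitz property of $h$ then gives
$$|h(z(s),\pi(s))-y(s)|\lesssim(r+\delta)e^{\gamma_0(t-s)}.$$
As $\lambda>2\gamma_0$, (6) yields $\mu(t)\lesssim(r+\delta)^2$. This proves the first inequality.

If $t\ge T_f$, take $p'=p$ on $[t-T_f,t]$. By (9), the actual and nominal output errors differ on this interval by at most a constant times $\delta$. Assumption 3 and the triangle inequality in $L^2$ give
$$\sqrt{\alpha(r)}\lesssim\Big(\int_{t-T_f}^t|h(z,\pi)-y|^2\,ds\Big)^{1/2}+\delta\le e^{\lambda T_f/2}\sqrt{\mu(t)}+\delta.$$
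If $t<T_f$, the second inequality follows from $r\le1$ and $\delta\ge e^{-\gamma_0T_f}$. ∎

Now let $\alpha(r)=ar^2$ and put $\theta:=\min\{1,\sqrt a/(2C_1)\}$. For the moment, let $m\ge1$ be arbitrary, and define $\gamma$ by (7). Then $\gamma\le\gamma_0$ and $\gamma mT_d\le1$. Set
$$D(t):=e^{1-\gamma t}+\ell^\star+\omega_\gamma(t).$$
Directly from the definitions,
$$\max\{D(s),\ |v(s)|,\ |w(s)|,\ |p^\star(s)-p^\star(t)|\}\le e^{\gamma(t-s)}D(t),\qquad 0\le s\le t. \tag{10}$$
We call $\mathcal P_j$ *graded* if
$$\ell_Q\le\theta|p_Q-p^\star(t_j)|+D(t_j)\qquad\forall Q\in\mathcal P_j. \tag{11}$$
By (10), a graded partition $\mathcal P_j$ also satisfies
$$\ell_Q\le\theta|p_Q-p^\star(t)|+2e^{\gamma(t-t_j)}D(t)\qquad\forall Q\in\mathcal P_j,\ t\ge t_j. \tag{12}$$

The next lemma shows that inherited scores are reliable as long as the past partitions are graded.

**Lemma 5.** There is $C_2\ge1$, depending only on the data, with the following property. If $\mathcal P_0,\dots,\mathcal P_k$ are graded, then for all $Q\in\mathcal P_k$ and $t\in[t_k,t_{k+1}]$,
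$$\sqrt{\mu_Q(t)}+|z_Q(t)-x(t)|\le C_2\big(|p_Q-p^\star(t)|+D(t)\big), \tag{13}$$
$$|p_Q-p^\star(t)|\le C_2\big(\sqrt{\mu_Q(t)}+D(t)\big). \tag{14}$$

*Proof.* Consider the history of the observer of $Q$, with $p=p_Q$. Let $s\le t$ satisfy $\pi(s)\ne p$, and let $t_j$ be the first jump after $s$. By Lemma 3, $\pi(s)=p_A$ for some $A\in\mathcal P_{j-1}$ containing $p$. Since $t_{j-1}>s-T_d$ and $\gamma T_d\le1$, (12) gives
$$\ell_A\le\theta(r+\ell_A/2)+2e^{1+\gamma(t-s)}D(t).$$
As $\theta\le1$, it follows that
$$|\pi(s)-p|\le\ell_A/2\le\theta r+2e^{1+\gamma(t-s)}D(t).$$
Together with (10) and $\gamma\le\gamma_0$, this yields $\delta\le\theta r+7D(t)$. We substitute this into (8). The first inequality gives (13). The second gives
$$\sqrt a\,r\le C_1\big(\sqrt{\mu_Q(t)}+7D(t)\big)+\sqrt a\,r/2,$$
and hence (14). ∎

Conversely, reliable scores force DIRECT to keep the partition graded.

**Lemma 6.** There are $m$ and $B^\star$, depending only on the data, such that every $\mathcal P_k$ is graded whenever $B\ge B^\star$.

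*Proof.* For $k\le m$ we have $D(t_k)\ge1$, so $\mathcal P_k$ is graded. Suppose that $K>m$ is the first index for which (11) fails, and that it fails at $Q\in\mathcal P_K$. Put $\ell:=\ell_Q$ and $q:=p^\star(t_K)$. Then
$$|p_Q-q|<\ell/\theta,\qquad \ell^\star\le D(t_K)<\ell.$$
Since $\gamma mT_d\le1$, (10) and (12) give
$$D(t_j)\le e\ell,\qquad |p^\star(t_j)-q|\le e\ell\qquad(K-m\le j\le K), \tag{15}$$
$$\ell_R\le\theta|p_R-q|+2e\ell\qquad(R\in\mathcal P_j,\ K-m\le j<K). \tag{16}$$
Lemma 5 applies to the scores used by all updates up to and including update $K$.

For a constant $\Lambda\ge1/\theta$, call a cell $R$ *critical* if
$$\ell\le\ell_R\le\Lambda\ell,\qquad |p_R-q|\le\Lambda\ell.$$
The cell $Q$ is critical. We choose $\Lambda$, $B^\star$ and $m$ in this order.

*Step 1: for a suitable $\Lambda$ depending only on the data, if $K-m\le j<K$ and $Q$ lies in a leaf $Q_j\in\mathcal P_j$, then update $j+1$ divides a critical cell.*

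We have $|p_{Q_j}-q|\le\ell_{Q_j}/2+\ell/\theta$. Thus (16) gives $\ell\le\ell_{Q_j}\le13\ell$. By (13) and (15), $\mu_{Q_j}(t_{j+1})\lesssim\ell^2$. Since $\ell_{Q_j}>\ell^\star$, Lemma 1 shows that update $j+1$ divides some $R\in\mathcal P_j$ with
$$\ell_R\ge\ell,\qquad \mu_R(t_{j+1})\lesssim\ell\,\ell_R.$$
By (14) and (15), $|p_R-q|\lesssim\sqrt{\ell\,\ell_R}$. Then (16) gives $\ell_R\lesssim\sqrt{\ell\,\ell_R}$. Hence $\ell_R\lesssim\ell$ and $|p_R-q|\lesssim\ell$, which determines $\Lambda$.

*Step 2: for a suitable $B^\star$, none of the updates $K-m+1,\dots,K$ merges a cell that contains a critical cell.*

Suppose that update $j$ in this range merges such a cell $P$. Then $\ell_P\ge\ell$ and, by (15),
$$|p_P-p^\star(t_j)|+D(t_j)\le\ell_P/2+(\Lambda+2e)\ell\le(\Lambda+6)\ell_P.$$
At that moment, more than $B$ divided cells of the same size as $P$ have scores at most $\mu_P(t_j)$. Their observers, including that of $P$, were already running in $\mathcal P_{j-1}$. Apply (13) to the observer of $P$ and (14) to each of these observers. This places all their centres within $2C_2^2(\Lambda+6)\ell_P$ of $p^\star(t_j)$.

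These cells have disjoint interiors and volume at least $(\ell_P/3)^n$. They lie in a cube of edge $(4C_2^2(\Lambda+6)+1)\ell_P$. Therefore
$$B\le\big(12C_2^2(\Lambda+6)+3\big)^n.$$
We take $B^\star$ larger than the right-hand side.

*Step 3: counting.* A leaf of $\mathcal P_j$ either lies in a leaf of $\mathcal P_{j-1}$ or results from a merge at update $j$. By Step 2 and backward induction from $K$, the cell $Q$ lies in a leaf of $\mathcal P_j$ for every $j\in\{K-m,\dots,K\}$.

By Step 1, each of the last $m$ updates divides a critical cell. By Step 2, all these cells are still divided cells of the tree after update $K$, so they are distinct. They have at most $n(1+\log_3\Lambda)$ different sizes. They lie in a cube of edge $3\Lambda\ell$, and each has volume at least $(\ell/3)^n$. Hence
$$m\le n(1+\log_3\Lambda)(9\Lambda)^n.$$
Since $\Lambda$ does not depend on $m$, we may choose $m$ larger than the right-hand side. This is a contradiction. ∎

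We can now prove Theorem 1. Let $t\in[t_k,t_{k+1})$, and let $Q\in\mathcal P_k$ contain $p^\star(t)$. By Lemma 6 and (12), $\ell_Q\le\ell_Q/2+2eD(t)$. Thus $|p_Q-p^\star(t)|\le2eD(t)$. By (3) and (13),
$$\mu_{\sigma(t)}(t)\le\mu_Q(t)\lesssim D(t)^2.$$
Applying (14) and then (13) to $\sigma(t)$ gives $\mathcal E(t)\lesssim D(t)$, which is (7). ∎

**Remark 2.** Pruning can be used without knowing $B^\star$. Let update $k$ use a budget $B_k$ that tends to infinity arbitrarily slowly, and let $B_k\ge B^\star$ for $k\ge k_0$. Then (7) holds with $e^{-\gamma(t-t_{k_0})}$ in place of $e^{-\gamma t}$. To see this, make the same replacement in $D$. The partitions with $k\le k_0+m$ are then trivially graded, and the rest of the proof is unchanged. □

### C. Proof of Theorem 2

Let $\bar\ell(s)$ be the longest edge in the partition at time $s$. There are no merges, so $\bar\ell$ is nonincreasing. By Lemma 1, each update divides a leaf of the largest size. Only finitely many cells exceed any given size, so $\bar\ell(s)\to0$.

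By Lemma 3, every history satisfies $|\pi(s)-p|\le\bar\ell(s)$. Hence, for all observers running at time $t$,
$$\delta\le\bar\delta(t):=\omega_{\gamma_0}(t)+e^{-\gamma_0t}+\sup_{0\le s\le t}e^{-\gamma_0(t-s)}\bar\ell(s),$$
where the last two terms tend to zero. The leaf containing $p^\star(t)$ has $r\le\bar\delta(t)$. By (3) and (8), $\sqrt{\mu_{\sigma(t)}(t)}\le2C_1\bar\delta(t)$. Applying (8) to the selected observer gives $\mathcal E(t)\le\kappa(\bar\delta(t))$, with
$$\kappa(s):=C_1s+(1+C_1)\,\alpha^{-1}\big(C_1^2(2C_1+1)^2s^2\big).$$
Taking upper limits completes the proof. ∎

### D. Proof of Theorem 3

(a) The coordinates of the centres in $\mathcal P_k$ belong to $\frac12+3^{-k}\mathbb Z$. Outside a countable set, $p^\star$ has a coordinate $i$ such that
$$b_k:=\operatorname{dist}\big(3^k(p^\star_i-\tfrac12),\mathbb Z\big)>0\qquad\text{for all }k.$$
If $b_k\le1/6$, then $b_{k+1}=3b_k$. So $b_k>1/6$ infinitely often, and $|\hat p(t_k)-p^\star|\ge3^{-k}b_k$.

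(b) Here $D(t)=e^{1-\gamma t}$. Fix $K$ and put $D_K:=D(t_{\lfloor K/2\rfloor})$. Let $Q\in\mathcal P_K$ satisfy $\ell:=\ell_Q\ge D_K$, and put $M:=1+|p_Q-p^\star|/\ell$.

For $\lfloor K/2\rfloor\le j<K$, let $Q_j\in\mathcal P_j$ contain $Q$. By (11), $\ell_{Q_j}\le2M\ell$, so (13) gives $\mu_{Q_j}(t_{j+1})\lesssim M^2\ell^2$. By Lemma 1, update $j+1$ divides a leaf $R$ with $\ell_R\ge\ell$ and $\mu_R(t_{j+1})\lesssim M^2\ell\,\ell_R$. By (14) and (11),
$$|p_R-p^\star|+\ell_R\lesssim M\sqrt{\ell\,\ell_R}.$$
Comparing volumes, the number of such cells in the tree with $\ell_R=3^i\ell$ is $\lesssim M^n3^{-in/2}$. Different updates divide different cells, so summing over $i\ge0$ gives $K\lesssim M^n$.

For large $K$ we thus have $M\ge3$, and every $p\in Q$ satisfies $|p-p^\star|\ge M\ell/2$. Consequently,
$$\operatorname{vol}Q\lesssim|p-p^\star|^n/K\qquad\forall p\in Q.$$
For a leaf with $\ell_Q<D_K$, the same inequality is immediate at the points with $|p-p^\star|\ge K^{1/n}D_K$.

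Let $Q(p)\in\mathcal P_K$ be the leaf containing $p$. Since $\Theta$ contains a cube of edge $1/2$ with a vertex at $p^\star$, we obtain, for large $K$,
$$N_K=\int_\Theta\frac{dp}{\operatorname{vol}Q(p)}\gtrsim K\int_{K^{1/n}D_K}^{1/2}\frac{dr}{r}=K\ln\frac1{2K^{1/n}D_K}.$$
The logarithm equals $\gamma T_dK/2-O(\ln K)$, which proves the claim. ∎

## VI. Example: a plant on which resets fail

Fix any $T_d>0$. We construct an input for which the policy of [2] does not converge, although Theorem 1 applies. Let $n=n_x=2$ and
$$\dot x=-x+u,\qquad y=(p^\star)^Tx,\qquad \hat f(z,p,u,y)=-z+u.$$
Choose $p^\star$ within $1/12$ of $(\frac12,\frac12)$, with $1,p^\star_1,p^\star_2$ linearly independent over $\mathbb Q$. Then no line through $p^\star$ contains two rational points.

The points $p^0:=(\frac16,\frac12)$ and $p^1:=(\frac56,\frac12)$ are among the initial samples in [2]. For $i=0,1$, let $\phi_i\ne0$ be orthogonal to $p^i-p^\star$. These two vectors are linearly independent. Define
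$$g(t):=\sin^2(\pi t/T_d)\,\phi_{k\bmod2}\quad\text{for }t\in[t_k,t_{k+1}],\qquad u:=\dot g+g.$$

The input is continuous and bounded. Assumptions 1, 2 and 4 hold, with $\bar\lambda=1$. For Assumption 3, note that any interval of length $3T_d$ contains some $[t_k,t_{k+2}]$. There, the output error of a nominal pair has the form
$$(p-q)^Tg(t)+c\,e^{-(t-t_k)},\qquad c\in\mathbb R.$$
If it vanishes identically, then evaluation at $t_k$ gives $c=0$, and the independence of $\phi_0,\phi_1$ gives $p=q$. Its squared $L^2$ norm is therefore a positive definite quadratic form in $(p-q,c)$. This form depends only on the parity of $k$, so the excitation is quadratic.

Now start the plant and all observers at zero, so that every state equals $g(t)$. With scores reset at $t_k$, the score of a sample $p$ at time $t\in(t_k,t_{k+1})$ is a positive multiple of
$$\big(\phi_{k\bmod2}^T(p-p^\star)\big)^2.$$
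All samples are rational, so this vanishes only at $p^{k\bmod2}$. The selected parameter therefore alternates between $p^0$ and $p^1$, however many samples are added. Its error is at least $1/4$ on every open update interval.

This is consistent with [2, Theorem 1], which chooses $T_d$ according to the excitation window. It shows that, with resets, no $T_d$ can be chosen without information on that window. With inheritance, $B=\infty$, $\ell^\star=0$ and the same $T_d$, Theorem 1 gives exponential convergence.

Finally, if $z_0\ne x(0)$ in this example, every observer in our scheme has state error $e^{-t}|z_0-x(0)|$. Hence the rate in Theorem 1 cannot in general exceed $\bar\lambda$.

## VII. Conclusions and future work

Under Assumptions 1–4, the waiting time in the DIRECT supervisory observer can be removed by letting states and scores pass from parent to child. With quadratic excitation and a suitable forgetting rate, frequent updates recover any exponential rate below that of the known-parameter observer. A bank of logarithmic size then tracks a moving parameter in the presence of disturbances and noise.

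The constants $m$ and $B^\star$ in our proof grow at least exponentially with the number of parameters and depend on quantities that are usually unknown. The results therefore give safe design choices, but no computable certificate of the current accuracy. It remains open to obtain such a certificate, and to find the exact rates when the excitation is weaker than quadratic.
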